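\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Coupled Functional Horseshoe Priors\\ for Componentwise Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior contraction rates for additive models usually concern the sum of the components, and are set by the roughest one. We construct one proper prior under which every component contracts at its own rate. The setting is Gaussian additive or varying coefficient regression with known variance, a known bound $s$ on the number of active components among $p$, and a restricted eigenvalue condition. We prove a finite-sample oracle inequality for each component. For fixed $s$ and $\log p=n^{o(1)}$, a component of unknown H\"older smoothness $\alpha$, in a given compact subset of $(1/2,\infty)$, contracts at the rate $n^{-\alpha/(2\alpha+1)}$ with no logarithmic factor. The parametric and zero components contract at the rate $\{\log(ep)/n\}^{1/2}$. No smoothness of the design density and no minimum signal strength are needed. The prior couples functional horseshoe priors through the design; we do not give an efficient sampler for it. We also show that coupling cannot be avoided in general. For an explicit varying coefficient design with four strongly collinear predictors, every smoothness-adaptive prior with independent components has, in the worst case, no better exponent for a zero component than for the rough ones.
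\end{abstract}

\section{Introduction}

A central theme in the theory of additive models, starting from Stone (1985), is that each component can be estimated about as well as if the others were known. Versions of this oracle property were proved by Horowitz et al.\ (2006), Efromovich (2013), Wahl (2014) and Gregory et al.\ (2021). These procedures single out a target component and treat the rest as a nuisance. Van de Geer and Muro (2014) obtained separate rates for two components from one penalized fit. They assume known smoothness, and also that conditional expectations between the covariates are smooth.

Bayesian contraction theorems for additive models typically concern the whole regression function (Yang and Tokdar, 2015; Jeong and Ro\v{c}kov\'a, 2023; Heo and Jeong, 2026). The rate is then that of the roughest component, and a linear effect receives no better guarantee. The functional horseshoe (fHS) prior of Shin et al.\ (2020) was designed to exploit such simple effects. For one function of known smoothness, they proved a parametric rate on a null subspace and a nearly minimax rate at a fixed distance from it. Their main application places independent fHS priors on the components of a sparse additive model, and is studied numerically. This leaves a basic question. Can one posterior learn, for every component, whether it is zero, parametric or $\alpha$-smooth, and estimate it at the corresponding rate?

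We study this question in the model
\begin{equation}\label{eq:model}
y_i=\sum_{j=1}^p t_{ij}f_j(x_{ij})+\xi_i,\qquad \xi=(\xi_1,\dots,\xi_n)^{\mathrm T}\sim\N(0,\mathrm I_n),
\end{equation}
of Hastie and Tibshirani (1993). It is an additive model when $t_{ij}=1$, and a varying coefficient model in general. The difficulty is specific to the use of a single posterior. A frequentist can project out all components but one, smooth what remains, and repeat this $p$ times. A posterior has to smooth all components at once, and the part of a rough component that it smooths away can be absorbed by a simple one.

We show that the answer is yes when the number of active components is bounded and the design satisfies a restricted eigenvalue condition. Theorem~\ref{thm:main} bounds the posterior risk of each component by a model selection criterion for that component alone, plus a parametric term and the approximation error of the largest basis. Corollary~\ref{cor:holder} deduces the exact adaptive rates for smoothness above $1/2$. For random additive designs, it suffices that low-dimensional marginal densities be bounded above and below. Theorem~\ref{thm:indep} shows that priors with independent components cannot achieve this for every such design, even when they are tailored to the design.

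The closest Bayesian work moves a nuisance prior along a least favorable direction, to remove the bias described by Castillo (2012) from a finite-dimensional parameter (Yang et al., 2015; Ray and van der Vaart, 2020). There the target is designated in advance. Here every component is an infinite-dimensional target and also a nuisance, and their order of difficulty is unknown. Ritov et al.\ (2014) argue by general considerations that priors serving several minimax losses exist in principle, and note the lack of a general construction. Hoffmann et al.\ (2015) study adaptive contraction in losses that do not match the likelihood. The projection step in our proof is the one used by van de Geer and Muro (2014). The new idea is to build a prior that is stable under arbitrary sequences of such steps.

\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{F}_n^2=\norm{F}^2/n$. The projection matrix of a subspace $E$ is $\mathrm Q_E$. The H\"older ball $C^\alpha(M)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $M$, the last being H\"older continuous of order $\alpha-\lceil\alpha\rceil+1$ with constant $M$.

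We observe $Y=\mu^0+\xi$ with $\mu^0\in\R^n$, and $\E_0$ denotes expectation over $\xi$ with the design fixed. Component $j$ is modeled by a vector $F_j$ in a subspace $H_j\subset\R^n$, typically the column space of a large spline basis. We are given a null subspace $H_{j0}\subset H_j$ of dimension at most $d_0$, with projection matrix $\mathrm Q_{j0}$. Its orthogonal complement in $H_j$ is $H_{j1}$. Fix $1\le s\le p$; the choice $s=p$ imposes no sparsity. Our condition on the design is that, for some $\kappa>0$,
\begin{equation}\label{eq:RE}
\Big\lVert\sum_{j\in S}F_j\Big\rVert^2\ge\kappa\sum_{j\in S}\norm{F_j}^2
\qquad\text{whenever } |S|\le 2s,\ F_j\in H_j .
\end{equation}
Unless stated otherwise, $C$ denotes a constant that depends only on $s$ and $\kappa$.

We call the $2p$ spaces $H_{j0},H_{j1}$ \emph{blocks}. A set $A$ of blocks is \emph{admissible} if it involves at most $s$ components. There are at most $(4p)^s$ admissible sets. Let $H_A$ be the sum of the blocks in $A$ and let $P_A$ be its projection matrix. By \eqref{eq:RE}, a vector $x$ in any admissible $H_A$ has uniquely determined parts $x^{(i)}$ in the blocks $i$. Any two such vectors satisfy
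\begin{equation}\label{eq:blocks}
\kappa\sum_i\norm{x^{(i)}-x'^{(i)}}^2\le\norm{x-x'}^2 .
\end{equation}
A prior on these vectors is therefore a prior on $(F_1,\dots,F_p)$.

For each $j$, choose a finite family $\mathcal E_j$ of subspaces of $H_{j1}$, such as the spline spaces at different resolutions. As in Barron et al.\ (1999), give them weights with
\begin{equation}\label{eq:kraft}
\Delta_E\ge\max\{\dim E,\ \log(ep)\},\qquad \sum_{j=1}^p\sum_{E\in\mathcal E_j}e^{-\Delta_E}\le\frac12 .
\end{equation}
Each null space $H_{j0}$ receives the weight $\Delta_0=d_0+\log(ep)$. Let $\mathcal E$ consist of the null spaces and the members of all the $\mathcal E_j$. Then $\sum_{E\in\mathcal E}e^{-\Delta_E}\le1$.

\section{The coupled functional horseshoe prior}\label{sec:prior}

The prior is built in three steps. First, let $\Pi_j$ be the law of $v=\sum_{E\in\mathcal E_j}v_E$, where, independently over $E$,
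\begin{equation}\label{eq:fhs}
v_E\mid\tau_E\sim\N(0,\tau_E^2\mathrm Q_E),\qquad
(1+\tau_E^2)^{-1}\sim\mathrm{Beta}\big(1/2,\ e^{-3\Delta_E}\big).
\end{equation}
Each $v_E$ is the nonparametric part of a draw from an fHS prior.

Second, define a Markov chain for the regression vector $\mu$, with two kinds of moves.
\begin{itemize}
\item[(R)] Given $j$ and a set $A$ not containing $H_{j1}$, with $A\cup\{H_{j1}\}$ admissible, move to $P_A\mu+(\mathrm I-P_A)v$, where $v\sim\Pi_j$.
\item[(S)] Given an admissible $B$, let $A$ consist of its blocks of the form $H_{j1}$. Move to $P_B\mu+u$, where $u\sim\N(0,P_B-P_A)$.
\end{itemize}
Move (R) redraws one nonparametric part along least favorable directions. Move (S) shifts the parametric parts. The number $m_*$ of moves is at most $(p+1)(4p)^s$. The chain starts at zero. At each step it stops with probability $1/2$, and otherwise makes a uniformly chosen move. Let $\Lambda$ be the law of its final state.

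The component redrawn last is protected from the other blocks in $A$, because the likelihood and the prior then both factor. Only one component can be last, however. The third step tilts $\Lambda$ so that every component behaves as if it were. This requires control of arbitrarily long products of projections.

For admissible $A_0,A_1,\dots$ and $t\ge1$, put
\[
D_t=(\mathrm I-P_{A_t})P_{A_{t-1}}\cdots P_{A_0}.
\]
Let $\mathcal D$ be the set of all matrices of this form.

\begin{lemma}\label{lem:words}
Assume \eqref{eq:RE} and let $0<\eta<1$.
\begin{itemize}
\item[(i)] Along any finite sequence of admissible sets, at most $C\log^{2s}(e/\eta)$ indices $t$ have $\norm{D_t}>\eta$.
\item[(ii)] The logarithm of the $\eta$-covering number of $\mathcal D$ in operator norm is at most $C\log(ep)\log^{2s}(e/\eta)$.
\end{itemize}
\end{lemma}

For a fixed finite family of subspaces, displacement bounds like (i) are due to G\"unt\"urk and Thao (2019); see also Meshulam (1996). We adapt their style of induction to obtain constants free of $p$, and to obtain (ii).

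For $k\ge0$, let $\mathcal N_k$ be a smallest set of matrices that approximates every member of $\mathcal D$ to within $2^{-k}$. Put $\mathcal N_{-1}=\{0\}$ and $\mathcal T_k=\mathcal N_k\cup(\mathcal N_k-\mathcal N_{k-1})$, where the minus sign denotes all pairwise differences. Let $\mathcal G$ be the indexed family of subspaces and weights
\[
G=TE,\qquad w_G=\Delta_E+\log|\mathcal T_k|+k+1\qquad(E\in\mathcal E,\ k\ge0,\ T\in\mathcal T_k),
\]
together with $G=\R^n$, which has weight $n$. These subspaces describe the traces that one component can leave in the others. We have $w_G\ge\max(1,\dim G)$ and $\sum_Ge^{-w_G}\le1$. Define the complexity of $x\in\R^n$ by
\[
c(x)=\inf\Big\{\sum_G\min\big(w_G,\sqrt{w_G}\,\norm{x_G}\big):\ x=\sum_Gx_G\text{ a finite sum},\ x_G\in G\Big\}.
\]
The function $c$ is even and subadditive. It is also continuous, since $c(x)\le\sqrt n\norm{x}$. Finally, let
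\[
\Psi(x)=\sup\sum_{t\ge1}c(x_{t-1}-x_t),\qquad x_0=x,\quad x_t=P_{A_t}x_{t-1},
\]
where the supremum is over finite sequences of admissible sets. Thus $\Psi(x)$ is the largest total complexity that successive projections can remove from $x$. The \emph{coupled fHS prior} is
\begin{equation}\label{eq:prior}
\Pi(d\mu)\propto\exp\{-\lambda\Psi(\mu)\}\,\Lambda(d\mu),\qquad\lambda=28 .
\end{equation}
It is proper, since $\Psi$ is nonnegative and lower semicontinuous, $\Psi(0)=0$ and $\Lambda\{0\}>0$. It depends on the subspaces, the weights and $s$, but not on $Y$.

The next two lemmas show that the tilt is small on simple functions, and that it is large enough to dominate the noise.

\begin{lemma}\label{lem:psi}
The function $\Psi$ is even and subadditive. For every admissible $A$,
\begin{equation}\label{eq:drop}
\Psi(x)\ge\Psi(P_Ax)+c(x-P_Ax),\qquad \Psi(x-P_Ax)\le2\Psi(x).
\end{equation}
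Under \eqref{eq:RE}, for every $E\in\mathcal E$ and $u\in E$,
\begin{equation}\label{eq:cheap}
\Psi(u)\le C\min\Big\{\sqrt{\Delta_E}\,\norm{u},\ \Delta_E\log^{4s+1}\big(e+\norm{u}^2/\Delta_E\big)\Big\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:noise}
The variable $Z=\sup_{x\in\R^n}\{\ip{\xi}{x}-\norm{x}^2/8-\lambda c(x)\}$ satisfies $\E_0Z\le44$.
\end{lemma}

\subsection{Posterior concentration of each component}

For $F\in H_j$, define
\[
\mathcal R_j(F)=\inf\bigg\{\Big\lVert(\mathrm I-\mathrm Q_{j0})F-\sum_{E\in\mathcal S}\theta_E\Big\rVert^2
+\sum_{E\in\mathcal S}\Delta_E\log^{4s+1}\Big(e+\frac{\norm{\theta_E}^2}{\Delta_E}\Big)\bigg\},
\]
where the infimum is over $\mathcal S\subset\mathcal E_j$ and $\theta_E\in E$. This balances approximation error against dimension, and involves no other component. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:RE} and \eqref{eq:kraft}, and use the prior \eqref{eq:prior}. Let $\mu^0\in\R^n$ be arbitrary. Take any $F_j^*\in H_j$, at most $s$ of them nonzero, and put
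\[
\delta_0=\Big\lVert\mu^0-\sum_jF_j^*\Big\rVert,\qquad J_0=\{j:F_j^*\in H_{j0}\}.
\]
Then, with $C$ depending only on $s$ and $\kappa$,
\begin{align}
\E_0\,\E\Big[\sum_{j\in J_0}\norm{F_j-F_j^*}^2\Bigm|Y\Big]&\le C(\Delta_0+\delta_0^2),\label{eq:main1}\\
\E_0\,\E\big[\norm{F_j-F_j^*}^2\bigm|Y\big]&\le C\{\mathcal R_j(F_j^*)+\Delta_0+\delta_0^2\}\qquad\text{for every } j.\label{eq:main2}
\end{align}
\end{theorem}

The other components enter \eqref{eq:main2} only through $\delta_0$. The dimensions of the $H_j$ do not appear. These spaces can therefore be taken as large as \eqref{eq:RE} allows, in order to make $\delta_0$ small. The logarithm in $\mathcal R_j$ is applied to the signal-to-noise ratio of a subspace. For smooth functions this ratio is bounded at the resolution that determines the rate, so no logarithmic loss results.

\section{Additive and varying coefficient models}\label{sec:examples}

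Consider \eqref{eq:model} with $x_{ij}\in[0,1]$ and $|t_{ij}|\le t_{\max}$. Fix $\alpha_0>1/2$ and an integer $r\ge\alpha_0$. Let $V_l$ be the piecewise polynomials of degree less than $r$ on $2^l$ equal intervals, and let $L$ be the least integer with $2^L\ge n^{1/(2\alpha_0)}$. The parametric class for component $j$ is a linear space $\mathcal P_j\subset V_0$. Write $\Phi_jg=(t_{ij}g(x_{ij}))_{i\le n}$ and take
\[
H_j=\Phi_jV_L,\qquad H_{j0}=\Phi_j\mathcal P_j,\qquad
\mathcal E_j=\{E_{jl}=(\mathrm I-\mathrm Q_{j0})\Phi_jV_l:\ 0\le l\le L\}.
\]
The weights $\Delta_{jl}=r2^l+\log(ep)$ satisfy \eqref{eq:kraft}, and we take $d_0=r$. In the additive model we identify the components by centering each vector $\Phi_jg$. The intercept then counts as one of the $p$ components, with $H_j=H_{j0}$ the constant vectors.

\begin{corollary}\label{cor:holder}
Assume \eqref{eq:RE} with fixed $s$ and $\kappa$, and let $\log(ep)=n^{o(1)}$. Suppose that at most $s$ of the true functions $f_j^0$ are nonzero. Suppose also that each lies either in $\mathcal P_j$ or in $C^{\alpha_j}(M)$ for some $\alpha_j\in[\alpha_0,r]$. Put $F_j^0=\Phi_jf_j^0$. Under the prior \eqref{eq:prior}, for all large $n$ and uniformly over such functions,
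\begin{align*}
\E_0\,\E\Big[\sum_{j:\,f_j^0\in\mathcal P_j}\norm{F_j-F_j^0}_n^2\Bigm|Y\Big]&\le C'\,\frac{\log(ep)}{n},\\
\E_0\,\E\big[\norm{F_j-F_j^0}_n^2\bigm|Y\big]&\le C'\,n^{-2\alpha_j/(2\alpha_j+1)}\qquad\text{for every other } j.
\end{align*}
Here $C'$ depends only on $s,\kappa,\alpha_0,r,t_{\max}$ and $M$.
\end{corollary}

The prior uses neither the $\alpha_j$ nor $M$. For fixed $p$, a parametric component contracts at the rate $n^{-1/2}$, and every other component contracts at its univariate minimax rate. The next lemma verifies \eqref{eq:RE} for random additive designs by a standard argument.

\begin{lemma}\label{lem:design}
In the additive model, let the covariate vectors be independent and identically distributed. Suppose that every subvector of at most $2s$ covariates has a density between $1/c_0$ and $c_0$ on its unit cube. If $s$ and $c_0$ are fixed and $\log(ep)=n^{o(1)}$, then \eqref{eq:RE} holds with $\kappa=1/(4c_0^2)$, with probability tending to one.
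\end{lemma}

\subsection{Model selection}

Let $\bar F_j$ be the posterior mean, let $\zeta_n\to\infty$, and put $u_n=\zeta_n\{\log(ep)/n\}^{1/2}$. Call component $j$ active if $\norm{\bar F_j}_n>u_n$, and nonparametric if $\norm{(\mathrm I-\mathrm Q_{j0})\bar F_j}_n>u_n$.

Under the conditions of Corollary~\ref{cor:holder}, the inequalities of Jensen and Markov give the following with probability tending to one. The error $\norm{\bar F_j-F_j^0}_n$ is at most $u_n$ for all parametric and zero components, and at most $\zeta_nn^{-\alpha_j/(2\alpha_j+1)}$ for the rest. On this event no zero component is called active and no parametric component is called nonparametric, however weak or rough the other effects are. An effect is detected once the corresponding norm of $F_j^0$ exceeds $u_n$ plus its own error bound.

\section{A comparison to independent priors}\label{sec:indep}

It is natural to ask whether a well-chosen product prior could replace \eqref{eq:prior}. Take $p=4$, $n=4m$ and
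\[
\Gamma=\begin{pmatrix}\mathrm I_2&\rho O\\ \rho O&\mathrm I_2\end{pmatrix},\qquad
O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad0<\rho<1 .
\]
All four functions have the same argument. At each of the points $1/m,2/m,\dots,1$ we take four observations, whose predictor vectors $(t_{i1},\dots,t_{i4})$ are the rows of $2\Gamma^{1/2}$. This is a balanced varying coefficient design. It satisfies \eqref{eq:RE} with $\kappa=1-\rho$ for every choice of bases.

\begin{theorem}\label{thm:indep}
Let $1/2<\alpha<\bar\alpha$ and $2^{-1/(4\alpha+3)}<\rho^2<1$. For the design above, consider any sequence of product priors on $(F_1,\dots,F_4)$. The factors may depend on $n$, on the design and on $\alpha,\bar\alpha$. They may be improper if the posterior is proper. Suppose that, for every $\alpha'\in[\alpha,\bar\alpha]$ and $\eta>0$,
\begin{equation}\label{eq:adapt}
\sup_{f_1^0,\dots,f_4^0\in C^{\alpha'}(1)}\E_0\,\Pi\Big(\max_j\norm{F_j-F_j^0}_n>n^{-\alpha'/(2\alpha'+1)+\eta}\Bigm|Y\Big)\to0 .
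\end{equation}
Then, for every $\delta>0$,
\begin{equation}\label{eq:fail}
\limsup_{n\to\infty}\ \max_j\ \sup_{\substack{f_1^0,\dots,f_4^0\in C^{\alpha}(1)\\ f_j^0=0}}
\E_0\,\Pi\big(\norm{F_j}_n>n^{-\alpha/(2\alpha+1)-\delta}\bigm|Y\big)>0 .
\end{equation}
\end{theorem}

Condition \eqref{eq:adapt} is the usual requirement of adaptation to a common smoothness, with any subpolynomial loss allowed. Under it, independent shrinkage gains no power of $n$ for a zero component in the worst case. On the same design, the coupled prior with $s=4$, $\alpha_0=\alpha$ and $r\ge\bar\alpha$ satisfies \eqref{eq:adapt} and estimates a zero component at the rate $n^{-1/2}$. The prior of Shin et al.\ (2020) has a fixed basis size and does not aim at \eqref{eq:adapt}. The theorem applies to every smoothness-adaptive version of it that keeps the components independent.

The mechanism is related to the failure of the irrepresentable condition for the lasso (Zhao and Yu, 2006). Equal signals in components 1 and 2 appear in component 3 amplified by $\sqrt2\rho$. To avoid a false discovery, the log evidence for the amplified signal must not exceed the sum of the log evidences for the two true ones. Iterating this constraint forces weak signals to carry more evidence than adaptation allows.

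\section{Conclusion}

With a bounded number of active components and a well-conditioned design, one posterior can adapt separately to every component. For some such designs this requires dependence between the components under the prior.

Our results have several limits. The variance and the bound $s$ are known. The constants from the proof grow rapidly with $s$, so growing sparsity is not covered. We know no efficient way to evaluate $\Psi$, and a tractable prior with the same guarantee remains to be found. Theorem~\ref{thm:indep} concerns a particular varying coefficient design. It does not decide whether design-dependent product priors suffice for additive models with bounded design densities.

\appendix
\section*{Supplementary Material}

Section A proves the lemmas of Section~\ref{sec:prior}, and Section B proves Theorem~\ref{thm:main}. Sections C and D prove the results of Sections~\ref{sec:examples} and~\ref{sec:indep}. We use two standard facts about a $K$-Lipschitz function $g$ of a standard Gaussian vector: $\mathrm{Var}(g)\le K^2$, and $P(g>\E g+K\sqrt{2z})\le e^{-z}$ for $z>0$.

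\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
For a string $A_0,\dots,A_k$ of admissible sets, call $W=P_{A_k}\cdots P_{A_0}$ its \emph{product}, $B=\bigcap_tA_t$ its \emph{core}, and $q=\max_t|A_t|-|B|\le2s$ its \emph{depth}. We have $WP_B=P_BW=P_B$. A substring with a strictly larger core has depth at most $q-1$.

\emph{Step 1: a uniform contraction.} We show by induction that strings of depth at most $q$ satisfy
\begin{equation}\label{eq:loss}
\norm{x-P_Bx}^2\le C_q\big(\norm{x}^2-\norm{Wx}^2\big),\qquad x\in H_{A_0},
\end{equation}
with $C_q$ depending only on $q$, $s$ and $\kappa$. This is trivial if $A_0=B$, which includes the case $q=0$. Otherwise let $t\ge1$ be the first index with $A_0\cap\dots\cap A_t=B$. Write $x_u=P_{A_u}\cdots P_{A_0}x$ and $\sigma^2=\norm{x}^2-\norm{Wx}^2$.

For $u<t$, the string $A_0,\dots,A_u$ has a core $B_u\supsetneq B$. Its product is a contraction that fixes $H_{B_u}$, and $\norm{x}^2-\norm{x_u}^2\le\sigma^2$. By induction,
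\[
\norm{x-x_u}\le2\norm{x-P_{B_u}x}\le2C_{q-1}^{1/2}\sigma .
\]
Also $\norm{x_{t-1}-x_t}\le\sigma$. Each block $i\in A_0\setminus B$ is absent from some $A_u$ with $u\le t$, so \eqref{eq:blocks} gives
\[
\norm{x^{(i)}}\le\kappa^{-1/2}\norm{x-x_u}\le\kappa^{-1/2}(2C_{q-1}^{1/2}+1)\sigma .
\]
Summing over these at most $2s$ blocks bounds the distance from $x$ to $H_B$, and proves \eqref{eq:loss}.

If $y\perp H_B$, then $x=P_{A_0}y\perp H_B$ and $Wx=Wy$. Hence \eqref{eq:loss} gives
\begin{equation}\label{eq:contract}
\norm{W-P_B}\le\varrho
\end{equation}
for some $\varrho\in(0,1)$ that depends only on $s$ and $\kappa$.

\emph{Step 2: epochs.} Take a string with core $B$ and depth $q\ge1$. Starting from $A_0$, cut it into shortest consecutive pieces with intersection $B$, called epochs. A final piece with a larger intersection may remain. This final piece has depth at most $q-1$. An epoch with its last set removed is either empty or of depth at most $q-1$.

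Let $m=\lceil\log\eta/\log\varrho\rceil$. If $W_1,\dots,W_m$ are the products of $m$ epochs, then $W_m\cdots W_1-P_B=(W_m-P_B)\cdots(W_1-P_B)$. By \eqref{eq:contract}, the product of any initial segment containing $m$ epochs is within $\eta$ of $P_B$.

\emph{Step 3: proof of (i).} Let $n_q$ be the largest count for strings of depth at most $q$, so that $n_0=0$. Since $(\mathrm I-P_{A_t})P_B=0$, we have $\norm{D_t}\le\eta$ after the first $m$ pieces. If $A_u,\dots,A_v$ is one of these pieces and $u<t<v$, then
\[
\norm{D_t}\le\norm{(\mathrm I-P_{A_t})P_{A_{t-1}}\cdots P_{A_u}} .
\]
The right side exceeds $\eta$ for at most $n_{q-1}$ such $t$. Thus $n_q\le m(n_{q-1}+2)$, which gives (i).

\emph{Step 4: proof of (ii).} Let $\mathcal W_q$ consist of the identity and the products of strings of depth at most $q$. Let $N_q(\eta)$ be its covering number by balls centered at contractions. Then $N_0(\eta)\le(4p)^s+1$. By Step 2, a member of $\mathcal W_q$ is either within $\eta$ of some $P_B$, or a product of $2m$ members of $\mathcal W_{q-1}$. Errors in the factors of a product of contractions at most add. Therefore
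\[
N_q(\eta)\le(4p)^s+N_{q-1}\big(\eta/(2m)\big)^{2m}.
\]
Induction gives $\log N_q(\eta)\le C\log(ep)\log^q(e/\eta)$. The covering number of $\mathcal D$ is at most $(4p)^sN_{2s}(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
For a fixed sequence of sets, each $x_{t-1}-x_t$ is linear in $x$. So $\Psi$ inherits evenness and subadditivity from $c$. Restricting the supremum to sequences that begin with $A$ gives the first part of \eqref{eq:drop}. In particular $\Psi(P_Ax)\le\Psi(x)$, and the second part follows by subadditivity.

Let $u\in E$, put $R=\norm{u}/\sqrt{\Delta_E}$, and let $A_0$ consist of the block that contains $E$. The increments in the definition of $\Psi(u)$ are then $D_tu$. Suppose that $2^{-k_t-1}<\norm{D_t}\le2^{-k_t}$, and choose $T_k\in\mathcal N_k$ within $2^{-k}$ of $D_t$. Then
\[
D_t=T_{k_t}+\sum_{k>k_t}(T_k-T_{k-1}).
\]
The term with index $k$ belongs to $\mathcal T_k$ and has norm at most $3\cdot2^{-k}$. By Lemma~\ref{lem:words}(ii) and $\Delta_E\ge\log(ep)$, the corresponding weight is at most $C(k+1)^{2s}\Delta_E$. Since $c$ is continuous,
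\[
c(D_tu)\le C\Delta_E\sum_{k\ge k_t}(k+1)^{2s}\min(1,2^{-k}R).
\]
By Lemma~\ref{lem:words}(i), at most $C(k+1)^{2s}$ indices $t$ have $k_t\le k$. Summing over $t$ gives
\[
\Psi(u)\le C\Delta_E\sum_{k\ge0}(k+1)^{4s}\min(1,2^{-k}R)\le C\Delta_E\min\{R,\ \log^{4s+1}(e+R^2)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\mathcal K$ be the convex hull of $\bigcup_G\{u\in G:\sqrt{w_G}\norm{u}\le1\}$. We have
\[
P\big\{\norm{\mathrm Q_G\xi}>\sqrt{w_G}+\sqrt{2(w_G+y)}\big\}\le e^{-w_G-y}.
\]
By a union bound, $\sup_{u\in\mathcal K}\ip{\xi}{u}=\sup_G\norm{\mathrm Q_G\xi}/\sqrt{w_G}$ exceeds $1+\sqrt2+\sqrt{2y}$ with probability at most $e^{-y}$. Its mean is therefore at most $4$.

Fix an integer $t\ge1$ and suppose that $c(x)<t$. Split a decomposition of $x$ of cost less than $t$ according to whether $\norm{x_G}\ge\sqrt{w_G}$. This shows that $x\in G_{\mathcal B}+t\mathcal K$, where $G_{\mathcal B}=\sum_{G\in\mathcal B}G$ and $\mathcal B\subset\mathcal G$ has total weight at most $t$. The number of such $\mathcal B$ is at most $e^t\prod_G(1+e^{-w_G})\le e^{t+1}$.

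For one pair $(t,\mathcal B)$, let $h(\xi)$ be the supremum of $\ip{\xi}{x}-\norm{x}^2/8$ over $G_{\mathcal B}+t\mathcal K$. Let $\mathrm Q$ project on $G_{\mathcal B}$. Then
\[
h(\xi)\le2\norm{\mathrm Q\xi}^2+t\sup_{u\in\mathcal K}\ip{(\mathrm I-\mathrm Q)\xi}{u}.
\]
By Jensen's inequality, replacing $(\mathrm I-\mathrm Q)\xi$ by $\xi$ does not decrease the mean of the last supremum. Since $\dim G_{\mathcal B}\le t$, we get $\E_0h\le6t$.

The set $G_{\mathcal B}+t\mathcal K$ is a union of segments starting at zero. So $h$ is a supremum of functions $\psi(\ip{\xi}{u})$, with $\norm{u}=1$ and $\psi(y)=\max_{0\le a\le\bar a}(ay-a^2/8)$. If $a_*$ is the maximizer, then $\psi'(y)=a_*$ and $\psi(y)\ge a_*^2/8$. Hence $\sqrt\psi$ is $\sqrt2$-Lipschitz, and so is $\sqrt h$. Gaussian concentration gives $P(h>12t+8z)\le e^{-z}$.

Take $z=2t+1+y$ and sum over $(t,\mathcal B)$. With probability at least $1-e^{-y}$, every pair has $h\le28t+8+8y$. Choosing $t=\lfloor c(x)\rfloor+1$ for each $x$ gives $Z\le36+8y$ on this event. Integration over $y$ completes the proof.
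\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Write $\ell(\mu)=\ip{Y}{\mu}-\norm{\mu}^2/2$ for the log-likelihood. It is additive over orthogonal vectors. Put $\mu^*=\sum_jF_j^*$. Let $B$ be the admissible set consisting of the blocks $H_{j0}$ with $F_j^*\ne0$ and the blocks $H_{j1}$ with $j\notin J_0$. Then $\mu^*\in H_B$.

\medskip
\emph{Step 1: an inequality for each move.} Every move has the form $\mu\mapsto P\mu+u$, where $P$ is an admissible projection and $u$ has a law $\nu$ that does not depend on $\mu$. Because the stopping time is geometric, $\Lambda$ dominates $(2m_*)^{-1}$ times its own image under this move. By subadditivity of $\Psi$,
\[
2m_*\int e^{\ell(\mu)-\lambda\Psi(\mu)}\Lambda(d\mu)\ge\int e^{\ell(P\mu)-\lambda\Psi(P\mu)}g(\mu)\,\Lambda(d\mu),
\]
where
\[
g(\mu)=\int\exp\{\ell(P\mu+u)-\ell(P\mu)-\lambda\Psi(u)\}\,\nu(du).
\]
Let $x=(\mathrm I-P)\mu$. We have $\ell(P\mu)=\ell(\mu)-\ell(x)$, and \eqref{eq:drop} gives $\Psi(P\mu)\le\Psi(\mu)-c(x)$. Dividing by the integral on the left, we obtain
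\begin{equation}\label{eq:move}
\E\big[e^{\lambda c(x)-\ell(x)}g(\mu)\bigm|Y\big]\le2m_* .
\end{equation}

Now fix $x_0$ in the range of $\mathrm I-P$, and put $\delta=\norm{(\mathrm I-P)\mu^0-x_0}$. Using the definition of $Z$ and the bound $\delta a\le2\delta^2+a^2/8$,
\begin{align*}
\ell(x)-\ell(x_0)&\le\ip{\xi}{x-x_0}+\delta\norm{x-x_0}-\norm{x-x_0}^2/2\\
&\le Z+\lambda c(x)+\lambda c(x_0)+2\delta^2-\norm{x-x_0}^2/4 .
\end{align*}
Substitute this in \eqref{eq:move} and apply Jensen's inequality. The result is
\begin{equation}\label{eq:key}
\E\big[\norm{x-x_0}^2/4+\log g(\mu)\bigm|Y\big]\le\ell(x_0)+\lambda c(x_0)+2\delta^2+Z+\log(2m_*).
\end{equation}
Note that $\log(2m_*)\le C\Delta_0$.

\medskip
\emph{Step 2: the parametric and inactive blocks.} Apply \eqref{eq:key} to move (S) for the set $B$, with $x_0=0$. Here $A=\{H_{j1}:j\notin J_0\}$ and $\delta\le\delta_0$. The projection $U=P_B-P_A$ has rank $d\le sd_0$.

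A vector $u$ in the range of $U$ equals $(\mathrm I-P_A)\sum_ju_j$, where the $u_j\in H_{j0}$ are its parametric parts. By \eqref{eq:blocks}, $\sum_j\norm{u_j}^2\le\norm{u}^2/\kappa$. Lemma~\ref{lem:psi} therefore gives
\[
\lambda\Psi(u)\le C\sqrt{\Delta_0}\norm{u}\le\norm{u}^2/2+C\Delta_0 .
\]
A Gaussian integral now yields
\[
g(\mu)\ge e^{-C\Delta_0}\int e^{\ip{U(Y-\mu)}{u}-\norm{u}^2}\nu(du)
=e^{-C\Delta_0}\,3^{-d/2}\exp\{\norm{U(Y-\mu)}^2/6\}.
\]
Thus \eqref{eq:key} and Lemma~\ref{lem:noise} imply
\[
\E_0\,\E\big[\norm{(\mathrm I-P_B)\mu}^2+\norm{U(Y-\mu)}^2\bigm|Y\big]\le C(\Delta_0+\delta_0^2).
\]
We also have
\[
(\mathrm I-P_A)(\mu-\mu^*)=(\mathrm I-P_B)\mu+U(\mu-Y)+U(Y-\mu^*),
\]
and $\E_0\norm{U(Y-\mu^*)}^2\le d+\delta_0^2$. The left side is the difference between $\mu$ and $\mu^*+P_A(\mu-\mu^*)$. The latter lies in $H_B$ and agrees with $\mu^*$ in every block outside $A$. By \eqref{eq:blocks},
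\begin{equation}\label{eq:param}
\E_0\,\E\Big[\sum_{i\notin A}\norm{\mu^{(i)}-\mu^{*(i)}}^2\Bigm|Y\Big]\le C(\Delta_0+\delta_0^2).
\end{equation}
This proves \eqref{eq:main1}, and hence \eqref{eq:main2} for $j\in J_0$. It also controls the parametric part of every other component.

\medskip
\emph{Step 3: the mass of the fHS prior.} Fix $j\notin J_0$, a set $\mathcal S\subset\mathcal E_j$ and vectors $\theta_E\in E$. Put
\[
\theta=\sum_{E\in\mathcal S}\theta_E,\qquad
\Omega=1+\sum_{E\in\mathcal S}\Delta_E\log^{4s+1}(e+\norm{\theta_E}^2/\Delta_E).
\]
Lemma~\ref{lem:psi} gives $\Psi(\theta)\le C\Omega$. We construct a law $\pi'$ for $(\tau_E,v_E)_{E\in\mathcal E_j}$ under which $v=\sum_Ev_E$ has mean $\theta$, and
\begin{equation}\label{eq:variational}
\mathrm{KL}(\pi')+\E_{\pi'}\norm{v-\theta}^2+\E_{\pi'}\Psi(v)\le C\Omega .
\end{equation}
Here $\mathrm{KL}(\pi')$ is the Kullback--Leibler divergence of $\pi'$ from the law \eqref{eq:fhs}.

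Drop the subscript $E$ and let $b=e^{-3\Delta}$. The prior density of $\tau$ is
\[
\frac{2}{\mathrm{Be}(1/2,b)}\Big(\frac{\tau^2}{1+\tau^2}\Big)^b\frac1{\tau\sqrt{1+\tau^2}},
\qquad\text{and}\qquad\frac1b\le\mathrm{Be}(1/2,b)\le\frac2b .
\]
Since $\Delta\ge1$, it follows that
\[
P(\tau>e^{-2\Delta})\le2b(\log3+2\Delta)\le e^{-\Delta},\qquad
P(R\le\tau\le2R)\ge\frac b{9R}\quad(R\ge1).
\]
Under $\pi'$ the pairs $(\tau_E,v_E)$ are independent, and are defined as follows.

For $E\notin\mathcal S$, condition the prior on $\tau_E\le e^{-2\Delta_E}$. The divergence is at most $2e^{-\Delta_E}$, and $\E_{\pi'}\norm{v_E}^2\le\Delta_Ee^{-4\Delta_E}$. By \eqref{eq:cheap}, $\E_{\pi'}\Psi(v_E)\le C\Delta_Ee^{-2\Delta_E}$. By \eqref{eq:kraft}, these terms sum to at most $C$.

For $E\in\mathcal S$, put $R_E^2=1+\norm{\theta_E}^2/\Delta_E$. Condition $\tau_E$ on $[R_E,2R_E]$, and independently draw $v_E\sim\N(\theta_E,\mathrm Q_E)$. The divergence is at most
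\[
3\Delta_E+\log(9R_E)+\Delta_E/2+\Delta_E\log(2R_E).
\]
Also $\E_{\pi'}\norm{v_E-\theta_E}^2\le\Delta_E$, and \eqref{eq:cheap} gives $\E_{\pi'}\Psi(v_E-\theta_E)\le C\Delta_E$. Independence and the subadditivity of $\Psi$ now give \eqref{eq:variational}.

\medskip
\emph{Step 4: the nonparametric block.} Apply \eqref{eq:key} to move (R) for $j$ and $A=B\setminus\{H_{j1}\}$. Write $\mathrm Q=\mathrm I-P_A$ and take $x_0=\mathrm Q\theta$. Then
\[
c(x_0)\le\Psi(\theta)\le C\Omega,\qquad
\delta\le\norm{(\mathrm I-\mathrm Q_{j0})F_j^*-\theta}+\delta_0 .
\]
Since $u=\mathrm Qv$ is orthogonal to $P_A\mu$, the function $g$ does not depend on $\mu$. The Gibbs variational inequality, \eqref{eq:drop} and \eqref{eq:variational} give
\begin{align*}
\log g&\ge\E_{\pi'}\{\ell(\mathrm Qv)-2\lambda\Psi(v)\}-\mathrm{KL}(\pi')\\
&=\ell(x_0)-\E_{\pi'}\big\{\norm{\mathrm Q(v-\theta)}^2/2+2\lambda\Psi(v)\big\}-\mathrm{KL}(\pi')
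\ \ge\ \ell(x_0)-C\Omega .
\end{align*}
The terms $\ell(x_0)$ cancel in \eqref{eq:key}, and we obtain
\[
\E_0\,\E\big[\norm{\mathrm Q(\mu-\theta)}^2\bigm|Y\big]\le C(\Omega+\delta^2+\Delta_0).
\]
The vector $\mathrm Q(\mu-\theta)$ is the difference between $\mu$ and $\theta+P_A(\mu-\theta)$. The latter lies in $H_B$, and its part in $H_{j1}$ is $\theta$. By \eqref{eq:blocks},
\[
\kappa\norm{(\mathrm I-\mathrm Q_{j0})F_j-\theta}^2\le\norm{\mathrm Q(\mu-\theta)}^2 .
\]
Combine this with \eqref{eq:param} and the triangle inequality, and minimize over $\mathcal S$ and the $\theta_E$. This proves \eqref{eq:main2}.\qed

\section{Proofs for Section~\ref{sec:examples}}

In this section constants may depend on all the fixed parameters.

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
If $f_j^0\in\mathcal P_j$, take $F_j^*=F_j^0$. Otherwise, local Taylor expansion gives $g_l\in V_l$ with $\norm{f_j^0-g_l}_\infty\le C2^{-l\alpha_j}$, and we take $F_j^*=\Phi_jg_L$. Then $\norm{F_j^*-F_j^0}^2\le Cn2^{-2L\alpha_0}\le C$. Hence $\delta_0\le C$, and \eqref{eq:main1} gives the first bound.

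For the second, let $k\le L$ be the largest integer with $2^k\le n^{1/(2\alpha_j+1)}$. Put $g_{-1}=0$ and
\[
\theta_l=(\mathrm I-\mathrm Q_{j0})\Phi_j(g_l-g_{l-1})\in E_{jl},\qquad0\le l\le k .
\]
The approximation term in $\mathcal R_j(F_j^*)$ is at most $Cn2^{-2k\alpha_j}\le C2^k$. Moreover $\norm{\theta_l}^2/\Delta_{jl}\le C2^{(k-l)(2\alpha_j+1)}$. Therefore
\[
\mathcal R_j(F_j^*)\le C2^k+C\sum_{l\le k}\{2^l+\log(ep)\}(1+k-l)^{4s+1}
\le C2^k+C\log(ep)(\log n)^{4s+2}.
\]
The last term is $n^{o(1)}$, whereas $2^{k+1}\ge n^{1/(2r+1)}$. Now apply \eqref{eq:main2} and divide by $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $P$ be the law of the covariates, and suppose that every $g$ in a $D$-dimensional function space satisfies $\norm{g}_\infty^2\le K\norm{g}_{L_2(P)}^2$. Then, with probability at least $1-2De^{-n/(8K)}$, the squared empirical norm of every such $g$ is within a factor $2$ of $\norm{g}_{L_2(P)}^2$.

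For a set $S$ of at most $2s$ covariates, consider the functions $g=\sum_{j\in S}g_j(x_j)$ with $g_j\in V_L$. Under Lebesgue measure, the functions $g_j-\int g_j$ are orthogonal to each other and to the constants. It follows that we can take $D,K\le C2^L$. Since $1/(2\alpha_0)<1$ and $\log(ep)=n^{o(1)}$, the norm equivalence holds for all such $S$ with probability tending to one.

On this event, empirically centered $g_j$ satisfy
\[
\sum_j\norm{g_j}_n^2\le\sum_j\norm{g_j-{\textstyle\int}g_j}_n^2
\le2c_0\sum_j\int(g_j-{\textstyle\int}g_j)^2
\le2c_0\int g^2\le4c_0^2\norm{g}_n^2 .
\]
The intercept is orthogonal to all centered vectors, so \eqref{eq:RE} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:indep}}

Suppose that \eqref{eq:adapt} holds and that \eqref{eq:fail} fails for some $\delta>0$. Represent component $j$ by $\theta_j=2(f_j(i/m))_{i\le m}\in\R^m$, so that $\norm{\theta_j}=\norm{F_j}$. Let $\pi_j$ be its prior. The log-likelihood is
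\[
\sum_j\ip{z_j}{\theta_j}-\frac12\sum_{j,k}\Gamma_{jk}\ip{\theta_j}{\theta_k},\qquad
z_j=\sum_k\Gamma_{jk}\theta_k^0+\zeta_j,
\]
where each $\zeta_j$ has the law of $\zeta\sim\N(0,\mathrm I_m)$.

Put $\beta=1/(2\alpha+1)<1/2$ and $\chi=\sqrt2\rho>1$. Define $\gamma>0$ by $\chi^{2+\gamma}=2$. The lower bound on $\rho$ is equivalent to $\gamma<\beta$.

\medskip
\emph{Step 1: the signals.} Fix a small $\varepsilon>0$, and define $\alpha'\in(\alpha,\bar\alpha]$ by $1/(2\alpha'+1)=\beta-\varepsilon$. Put
\[
K=\lfloor n^{\beta-\varepsilon^2}\rfloor,\qquad a_0=n^{\varepsilon^2},\qquad a_*=a_0\chi^{-k_*},
\]
where the integer $k_*$ is chosen so that $a_*^2\asymp n^{-\varepsilon/(\beta-\varepsilon)}$. We use three radii,
\[
\tau=n^{\beta/2-\delta},\qquad R_1=\sqrt K\,n^{-\varepsilon/2+\varepsilon^2},\qquad R=3a_0\sqrt K .
\]
For small $\varepsilon$ and large $n$, they satisfy $\tau\le R_1\le R$.

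Fix a nonzero smooth function $\phi$ supported in $(0,1)$. Let $\phi_1,\dots,\phi_K\in\R^m$ be the normalized vectors of values of $\phi(Kx-k+1)$ at the design points. They are orthonormal. Put $v=\sum_kg_k\phi_k$, where the $g_k$ are independent standard normals, independent of the noise. Then $\norm{v}^2/K\to1$ in probability, and $\max_k|g_k|\le\log n$ with probability tending to one.

On the latter event, $av$ represents a function whose H\"older norm of order $\sigma\in\{\alpha,\alpha'\}$ is $O(|a|K^{\sigma+1/2}n^{-1/2}\log n)$. This tends to zero for $\sigma=\alpha$ and $|a|\le a_0$, because $1/\beta>2$. It also tends to zero for $\sigma=\alpha'$ and $a=a_*$. Our hypotheses therefore apply to truths whose components are zero or $\pm av$.

Below, ``with high probability'' means with probability tending to one over $v$ and the noise, uniformly in $|a|\le a_0$. Take $\eta=\varepsilon^2/4$ in \eqref{eq:adapt}. With high probability, the posterior gives mass at least $1/2$ to the set on which all of the following hold:
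\begin{itemize}
\item every component whose true value is zero has norm at most $\tau$;
\item every component is within $R_0=n^{\beta/2+\eta}=o(a_0\sqrt K)$ of its true value, and so has norm at most $R$;
\item if $a=a_*$, every component has norm at most $a_*\norm{v}+n^{(\beta-\varepsilon)/2+\eta}\le R_1$.
\end{itemize}

\emph{Step 2: factorization.} For a bounded set $B\subset\R^m$, put
\[
L_j^B(z)=\log\int_Be^{\ip{z}{\theta}-\norm{\theta}^2/2}\,\pi_j(d\theta).
\]
Write $L_j^t$ when $B$ is the centered ball of radius $t$. By Step 1 with $a=0$, each $\pi_j$ gives positive mass to the ball of radius $\tau$ for large $n$. Since the posterior is proper, each $\pi_j$ is finite on bounded sets. So for $\tau\le t\le R$, the function $L_j^t$ is finite, convex and $t$-Lipschitz.

Consider a product $B_1\times\dots\times B_4$ of subsets of the ball of radius $R$. Suppose that either $B_1,B_2$ or $B_3,B_4$ lie in the ball of radius $\tau$. Since $\Gamma_{12}=\Gamma_{34}=0$, the cross terms of the log-likelihood on this set total at most $4\tau R$ in absolute value. By prior independence, the logarithm of its unnormalized posterior mass is
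\begin{equation}\label{eq:factor}
\sum_jL_j^{B_j}(z_j)+O(\tau R).
\end{equation}
We will compare such sets with a set of posterior mass at least $1/2$.

For $|a|\le2a_0$ and $\tau\le t\le R$, the variable $L_j^t(av+\zeta)$ has standard deviation $O(a_0R)$. Suppose that an inequality between sums of boundedly many such variables holds with high probability. By Chebyshev's inequality, it then holds for their means up to $O(a_0R)$. Put $e_n=(\tau+a_0)R$ and
\[
U_j=L_j^R-L_j^\tau\ge0,\qquad h(a)=\max_j\E\,U_j(av+\zeta).
\]
The function $h$ is even, since $v$ is symmetric.

\medskip
\emph{Step 3: a doubling inequality.} Take the truth $(av,av,0,0)$ with $0\le a\le a_0$. Then $z_1=av+\zeta_1$, $z_2=av+\zeta_2$ and $z_3=\chi av+\zeta_3$. With high probability, the product of balls with radii $(R,R,\tau,\tau)$ has posterior mass at least $1/2$. Compare it with the product with radii $(\tau,\tau,R,\tau)$. By \eqref{eq:factor},
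\[
U_3(z_3)\le U_1(z_1)+U_2(z_2)+O(e_n).
\]
The truths $(av,-av,0,0)$ and $(0,0,av,\pm av)$ give the corresponding inequalities for the other three components. Passing to means, we get $h(\chi a)\le2h(a)+O(e_n)$, uniformly in $a$. Iterating $k_*$ times gives
\begin{equation}\label{eq:double}
h(a_0)\le(a_0/a_*)^{2+\gamma}\{h(a_*)+O(e_n)\}.
\end{equation}

\emph{Step 4: strong signals.} Take the truth $(a_0v/2,0,0,0)$, and let $B$ be the ball of radius $R_0$ around $a_0v/2$. Compare the product of $B$ and three balls of radius $\tau$ with the product of four such balls. With high probability, $L_1^B(z_1)\ge L_1^\tau(z_1)-O(e_n)$.

Now add $a_0v/2$ to $z_1$. This increases $L_1^B$ by at least $a_0^2\norm{v}^2/4-a_0\norm{v}R_0/2$. It increases $L_1^\tau$ by at most $a_0\norm{v}\tau/2$. With high probability $B$ lies in the ball of radius $R$, so that $U_1(a_0v+\zeta_1)\ge a_0^2K/5$. Since $U_1\ge0$, for large $n$,
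\begin{equation}\label{eq:top}
h(a_0)\ge a_0^2K/6 .
\end{equation}

\emph{Step 5: weak signals.} Let component $j$ equal $a_*v$ and let the others vanish. Compare the radii $R$ and $R_1$ for component $j$, with radius $\tau$ for the others. Next take the truth zero, and compare the radii $R_1$ and $\tau$ in the same way. These comparisons give
\[
\E L_j^R(a_*v+\zeta)\le\E L_j^{R_1}(a_*v+\zeta)+O(e_n),\qquad
\E L_j^{R_1}(\zeta)\le\E L_j^\tau(\zeta)+O(e_n).
\]
Let $\mathrm Q$ project on the span of the $\phi_k$. Then $a_*v+\zeta$ has the same law as $\zeta+(\sqrt{1+a_*^2}-1)\mathrm Q\zeta$. By the Lipschitz property,
\[
\E L_j^{R_1}(a_*v+\zeta)\le\E L_j^{R_1}(\zeta)+R_1\sqrt K\,a_*^2/2 .
\]
By convexity, $\E L_j^\tau(\zeta)\le\E L_j^\tau(a_*v+\zeta)$. Adding these four inequalities yields
\begin{equation}\label{eq:bottom}
h(a_*)\le R_1\sqrt K\,a_*^2/2+O(e_n).
\end{equation}

\emph{Step 6: the contradiction.} Insert \eqref{eq:top} and \eqref{eq:bottom} in \eqref{eq:double}, and divide by $a_0^2K$. Since $a_0/a_*\asymp n^{\varepsilon/(2\beta)+O(\varepsilon^2)}$, we find
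\[
1\lesssim n^{-(1-\gamma/\beta)\varepsilon/2+O(\varepsilon^2)}+n^{O(\varepsilon)}\big(n^{-\delta}+n^{-\beta/2}\big).
\]
Because $\gamma<\beta$, the right side tends to zero for a sufficiently small fixed $\varepsilon$. This contradiction proves the theorem.\qed

\begin{thebibliography}{99}
\bibitem{bbm} Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 301--413.
\bibitem{cas} Castillo, I. (2012). Semiparametric Bernstein--von Mises theorem and bias, illustrated with Gaussian process priors. \emph{Sankhy\=a A} 74, 194--221.
\bibitem{efr} Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. \emph{Ann. Statist.} 41, 1542--1568.
\bibitem{gmw} Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.} 49, 1514--1536.
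\bibitem{gt} G\"unt\"urk, C. S. and Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. arXiv preprint.
\bibitem{ht} Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. \emph{J. R. Stat. Soc. B} 55, 757--796.
\bibitem{hj} Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.
\bibitem{hrs} Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} 43, 2259--2295.
\bibitem{hkm} Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. \emph{Bernoulli} 12, 271--298.
\bibitem{jr} Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} 24. arXiv:2008.06620.
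\bibitem{mes} Meshulam, R. (1996). On products of projections. \emph{Discrete Math.} 154, 307--310.
\bibitem{rv} Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48, 2999--3020.
\bibitem{rit} Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist. Sci.} 29, 619--639.
\bibitem{sbj} Shin, M., Bhattacharya, A. and Johnson, V. E. (2020). Functional horseshoe priors for subspace shrinkage. \emph{J. Amer. Statist. Assoc.} 115, 1784--1797. arXiv:1606.05021.
\bibitem{sto} Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.} 13, 689--705.
\bibitem{tro} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem{vm} van de Geer, S. and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.
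\bibitem{wah} Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
\bibitem{ycd} Yang, Y., Cheng, G. and Dunson, D. B. (2015). Semiparametric Bernstein--von Mises theorem: second order studies. arXiv:1503.04493.
\bibitem{yt} Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} 43, 652--674.
\bibitem{zy} Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7, 2541--2563.
\end{thebibliography}

\end{document}
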